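# Time–Space Tradeoffs for Learning Latent Variables in Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the time needed to learn a Gaussian graphical model depends on the learner's working memory. The learner has random access to unlimited samples, computes for free, and writes its answer to an output that it cannot read back. Consider $r$ latent variables of strength $\lambda$ behind $p$ observed variables, and a memory of $M\gtrsim r^2$ bits. We show that reaching total variation error $\varepsilon$ takes
$$\widetilde\Theta\!\left(\frac{p^2r}{\varepsilon^2}\Big(1+\frac{pr}{\lambda M}\Big)\right)$$
reads of the data. We also show that selecting a bounded-degree graph in logarithmic space can require nearly quadratic time, and that precision matrices are polynomially harder to learn than covariance matrices. The lower bounds use no complexity assumptions and hold already for well-conditioned models.

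## 1 Introduction

### 1.1 Setup

Let $x\sim\mathcal N(0,\Sigma)$ be the $p$ observed variables of a Gaussian graphical model with $r$ hidden variables. Its precision matrix splits as
$$\Theta^*=S^*-L^*,$$
where $S^*$ is sparse and $L^*\succeq0$ has rank $r$ [CPW12].

Soltani and Hegde [SH17] asked how quickly $L^*$ can be learned when $S^*$ is known. (They add the low-rank term; we use the sign produced by marginalization.) Their goal is a learner that uses $O(pr)$ samples, returns an estimate of rank $r$, and runs in close to the best possible time regardless of the spectrum. Under conditions on $S^*$ and $L^*$, they report time $\widetilde O(p^2r)$ once the sample covariance has been formed and stored.

For error $\varepsilon$, a sample of optimal size has about $p^2r/\varepsilon^2$ entries. One pass over these entries is the natural benchmark for a fast learner. If the latent variables were observed, the benchmark could be met with almost no memory, by regressing each coordinate on them in turn. When they are hidden, the standard fast methods store at least a $p\times r$ iterate.

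We ask whether this is necessary. How much memory does a fast learner need, and how much slower must it be with less?

### 1.2 Our contributions

We answer these questions for the low-rank part, for the sparse part, and for unstructured models. Time $T$ counts only reads of data entries, so our lower bounds also bound running time. Table 1 collects the results.

**Latent variables.** We prove the tradeoff in the abstract, with a matching algorithm. For one latent variable of constant strength, that is, for ordinary spiked PCA, it gives $TM=\widetilde\Omega(p^3/\varepsilon^2)$.

**Spectral dependence.** For $M\gtrsim r^2$, the one-pass benchmark is attainable exactly when $M\gtrsim pr/\lambda$, up to logarithms. Strong latent variables can thus be learned at this speed in far less memory than the answer occupies. Weak ones cannot.

**Graph selection.** For every $\beta>0$, some class of well-conditioned bounded-degree models requires time $\Omega(p^{2-\beta}/M)$, although $O(\log p)$ samples determine the graph. Time $\widetilde O(p^2/M)$ suffices.

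**Precision versus covariance.** Without structure, these two descriptions have the same sample complexity but different tradeoffs. With $\widetilde\Theta(p)$ memory and constant error, the covariance takes $\widetilde\Theta(p^{3.5})$ reads and the precision matrix takes $\widetilde\Theta(p^4)$.

*Table 1. Reads needed with $M$ bits of memory, omitting logarithms.*

| Output | Lower bound | Upper bound | Range |
|---|---|---|---|
| Rank-$r$ factor of $L^*$ | $\frac{p^2r}{\varepsilon^2}\big(1+\frac{pr}{\lambda M}\big)$ | same | $M\gtrsim r^2$ |
| Graph of degree $<d$ | $p\,(p/M)^{1-1/d}$ | $p^2/M$ | $M\lesssim p$ |
| Precision matrix | $p^5/(\varepsilon^2M)$ | same | $p\lesssim M\lesssim p^2$ |
| Covariance matrix | $p^4/(\varepsilon^2\sqrt M)$ | same | $M\lesssim p^2$ |

The lower bounds exceed the size of an optimal sample only when the memory is smaller than the output. We do not determine the first tradeoff for $M\ll r^2$, or the third for $M\ll p$.

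### 1.3 Techniques

We start from the method of Borodin and Cook [BC82]. A fast learner must write many correct outputs during some short interval. Its state at the start of that interval can be guessed with probability $2^{-M}$. It therefore suffices to show that few reads produce $k\approx M$ good outputs with probability only $e^{-\Omega(k)}$.

For exact problems this follows by counting, since unread inputs leave the outputs undetermined. In our setting the outputs are approximate, and any large enough set of samples determines all of them. Moreover, the state can depend on the very samples about to be read, so a bound on expected information is not enough.

We prove an exponential tail bound for the likelihood ratio seen by an adaptive reader. It depends on a perturbation $\Delta$ of the covariance mainly through
$$\max_A \frac{\|\Delta_{AA}\|_F^2}{|A|},$$
which measures the signal available per entry read. A random shift of the parameters turns this bound into a direct product theorem. The first, third and fourth lower bounds in Table 1 then follow by estimating this one quantity.

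The algorithm learns the latent variables on a random set of *anchor* coordinates that fits in memory. It regresses all other coordinates on the resulting noisy scores.

## 2 Relation to Prior Work

The sparse plus low-rank model is due to Chandrasekaran, Parrilo and Willsky [CPW12]. Faster non-convex methods appear in [SH17, XMG17], and streaming PCA with a $p\times r$ iterate appears in [MCJ13]. Cheng et al. [CDGW19] ask whether a Gaussian can be learned faster than by rectangular matrix multiplication, and rule out oblivious sketching as a route.

Known memory lower bounds for estimation restrict the order of access. Those of [Raz16, SSV19, OAI26] concern one pass over a stream. Dagan and Shamir [DS18] and Dudeja and Hsu [DH22], the closest statistical results, allow repeated sequential passes. They bound the product of samples, passes and memory for correlation detection and spiked models. Their arguments do not need a write-only output, but they rely on communication protocols that do not capture random access. Lower bounds on compressed or entrywise measurements, without a memory constraint, appear in [AKS15, ELMM19].

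Random-access tradeoffs are classical for exact problems. Abrahamson [Abr91] proved $T^2M=\Omega(p^6)$ for matrix multiplication and $TM=\Omega(p^4)$ for inversion. Our last two rows are statistical counterparts of these bounds. They do not follow from them, because a learner need not compute any particular function of its data. To our knowledge, no polynomially superlinear lower bound was known for learning Gaussian models with random access.

Several ingredients are borrowed. The anchor step is a form of the Nyström method [WS01]. The tail bound uses the method of mixtures [PKL04]. The graph lower bound adapts the counting behind tradeoffs for finding many collisions [Din20], and its upper bound uses greedy regression, as in [JJR12].

## 3 Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The matrix $U_A$ consists of the rows of $U$ indexed by $A$, and $\Delta_{AB}$ is a submatrix. Positive absolute constants are denoted by $c$ and $C$. Throughout,
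$$p\ge C,\qquad 0<\varepsilon\le c,\qquad \ell=\log(p/\varepsilon).$$

**Definition 1 (Learner).** The data form an array $(X_{is})_{i\le p,\,s\ge1}$ with independent $\mathcal N(0,\Sigma)$ columns. A *$(T,M)$-learner* has an $M$-bit state and runs for $T$ steps. In each step it chooses a position, reads the real number there, updates its state, and may write output entries.

These actions are arbitrary measurable functions of the step number, the state, a free random seed and, after the read, the value read. Output entries may be written in any order. Each is written once and cannot be read back.

The learner *$\varepsilon$-learns* a class if, for every member, with probability at least $2/3$ its output describes a Gaussian within total variation distance $\varepsilon$ of the truth.

**Definition 2 (Latent variable class).** For $1\le r\le cp$ and $1\le\lambda\le p/r$, the class $\mathcal L(r,\lambda)$ consists of the matrices $\Sigma=I+UU^T$, with $U\in\mathbb R^{p\times r}$, such that
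$$\tfrac\lambda2 I\preceq U^TU\preceq2\lambda I,\qquad \max_i\|U_i\|^2\le\frac{\lambda r\log p}{p}.$$
Here $S^*=I$. The learner outputs $\widehat V\in\mathbb R^{p\times r}$, which describes the precision matrix $\widehat\Theta=I-\widehat V\widehat V^T$.

We use three known facts.

**(F1)** [DMR18, Theorem 1.1] Let $\rho$ be either $\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|_F$ or $\|\Sigma^{1/2}\widehat\Sigma^{-1}\Sigma^{1/2}-I\|_F$. The total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\widehat\Sigma)$ lies between $\min(1,\rho)/100$ and $3\rho/2$.

**(F2)** [Ver18, Theorem 4.6.1] Take an $m\times r$ matrix of independent signs or standard Gaussians. With probability at least $1-2e^{-u^2}$, all its singular values are within $C(\sqrt r+u)$ of $\sqrt m$.

**(F3)** [Tro12, Theorem 1.1] Take independent positive semidefinite $r\times r$ matrices of norm at most $b$, whose expected sum has spectrum in $[\mu,4\mu]$. Their sum has spectrum in $[\mu/2,8\mu]$, except with probability $2re^{-\mu/(8b)}$.

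## 4 Algorithms and Analysis

We begin with the algorithm. All proofs are in the appendix.

> **Algorithm 1 (Anchored learning).**
> **Input:** access to samples; $r,\lambda,\varepsilon,M$. **Output:** $\widehat V$.
>
> Set $a=\min\{p,\lfloor cM/(r\ell^2)\rfloor\}$, $\gamma=\lambda a/p$ and $n=\lceil C(1+1/\gamma)pr/\varepsilon^2\rceil$. Let $\widehat C$ and $\widehat C'$ be the sample covariances of two disjoint batches of $n$ samples. Neither matrix is stored.
>
> 1. Put each coordinate in the anchor set $R$ independently with probability $a/p$.
> 2. Run $C\log p$ steps of subspace iteration on $N=\widehat C_{RR}-I$, starting from $r$ Gaussian vectors. Let $P$ be the resulting orthonormal basis. Store $F=P(P^TNP)^{-1/2}$.
> 3. Compute $\widehat U=(\widehat C'-I)_{[p],R}\,F$ in batches of $a$ rows. Keep only $\widehat U^T\widehat U$.
> 4. Recompute each batch, and write the corresponding rows of $\widehat V=\widehat U(I+\widehat U^T\widehat U)^{-1/2}$.

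**Theorem 1 (Upper bound).** *If $M\ge Cr^2\ell^4$, then Algorithm 1 $\varepsilon$-learns $\mathcal L(r,\lambda)$ with $M$ bits of memory and*
$$T\le C\ell^3\,\frac{p^2r}{\varepsilon^2}\Big(1+\frac{pr}{\lambda M}\Big).$$

**Time complexity.** The algorithm performs $\widetilde O(r)$ arithmetic operations per read. For a fixed number of latent variables, its running time is therefore $\widetilde O(T)$.

**Sample complexity.** It uses $2n$ samples, which is $O(pr/\varepsilon^2)$ once $M\ge pr\ell^2/\lambda$.

Our main result shows that no learner does substantially better, however many samples it has.

**Theorem 2 (Lower bound).** *If $M\ge\ell$, every $(T,M)$-learner that $\varepsilon$-learns $\mathcal L(r,\lambda)$ has*
$$T\ge\frac{c}{\ell^3}\,\frac{p^2r}{\varepsilon^2}\Big(1+\frac{pr}{\lambda(M+r^2)}\Big).$$

The term $r^2$ accounts for the freedom to rotate $\widehat V$. We derive Theorem 2 from a statement about arbitrary Gaussian families. Fix a small absolute constant $c_0$.

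**Definition 3 (Diffuse family).** Let $k\le K\le p^2$. Let $z\mapsto\Sigma_z$ be a continuous map from $\mathbb R^K$ to symmetric $p\times p$ matrices, with $\Sigma_z\succeq I$ on a measurable set $\mathcal Z$. The family is *$(k,\eta)$-diffuse* on $\mathcal Z$ if the following holds for every $z\in\mathcal Z$ and every $J\subseteq[K]$ of size $k$.

Draw $v$ uniformly from $\{\pm\frac14\}^J$, and extend it by zeros. With probability at least $3/4$, the matrix $\Delta=\Sigma_{z+v}-\Sigma_z$ satisfies
$$\|\Delta_{AA}\|_F^2\le\eta|A|\quad\text{for all }A\subseteq[p],\qquad\quad \|\Delta\|_F\le \frac{c_0}{\log p}.\tag{1}$$

**Theorem 3 (General tradeoff).** *Suppose a family is $(k,\eta)$-diffuse on $\mathcal Z$, where $k\ge C(M+\ell)$ and $(\varepsilon/p)^{10}\le\eta\le\ell^{-2}$. Draw $z\sim\mathcal N(0,I_K)$. Let a $(T,M)$-learner write $\hat z\in\mathbb R^K$ from data with covariance $\Sigma_z$. If $T\le cK/(\eta\ell^2)$, then*
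$$\Pr\big[z\in\mathcal Z\ \text{ and }\ \|\hat z-z\|^2\le10^{-4}K\big]\le e^{-k/4}.$$

The same theorem separates the two usual descriptions of a Gaussian.

**Theorem 4 (Covariance and precision).** *Let $C\ell\le M\le cp^2/\ell^2$. Let $T^*$ be the least number of reads that suffices to $\varepsilon$-learn the class $I\preceq\Sigma\preceq5I$ with $M$ bits.*

*(a) If the output is the covariance matrix, then*
$$\frac{c\,p^4}{\ell^2\varepsilon^2\sqrt M}\le T^*\le \frac{C\sqrt\ell\,p^4}{\varepsilon^2\sqrt M}.$$

*(b) If the output is the precision matrix, then*
$$\frac{c\,p^5}{\ell^3\varepsilon^2M}\le T^*\le \frac{C\ell^2p^5}{\varepsilon^2M},$$
*where the upper bound requires $M\ge Cp\ell$.*

Finally we turn to the sparse part. Let $\mathcal S(d)$ consist of the matrices $I\preceq\Sigma\preceq5I$ whose inverse has at most $d$ nonzero entries per row, each of magnitude at least $5^{-d}$. Here the learner must list the edges exactly, with probability at least $2/3$.

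**Theorem 5 (Graph selection).** *Fix an even $d\ge4$, and let $\log p\le M\le c_dp$. Every $(T,M)$-learner for $\mathcal S(d)$ has*
$$T\ge c_d\,p\,(p/M)^{1-1/d}.$$
*If $M\ge C_d\log^2p$, then $O_d(\log p)$ samples and $O_d(p^2\log^3p/M)$ reads suffice.*

## 5 Appendix

Each lower bound is proved for a fixed prior, so we may fix the learner's random seed. A *reader* is a deterministic procedure, with unlimited memory, that adaptively reads $Q$ distinct entries of the data. Its *transcript* is the sequence of values read. We write $\mathbb P_\Sigma$ for the law of the transcript.

### 5.1 A tail bound for adaptive readers

**Lemma 6.** *Let $\Sigma\succeq I$, and let $\Delta$ be symmetric with $\|\Delta_{AA}\|_F^2\le\eta|A|$ for all $A$. Let $\alpha,t\ge1$ and $\alpha\|\Delta\|_F\le1/2$. For any reader, with $\mathbb P_\Sigma$-probability at least $1-2e^{-t}$,*
$$\log\frac{d\mathbb P_\Sigma}{d\mathbb P_{\Sigma+\Delta}}\le\frac t\alpha+C\alpha\big(\eta Q\log(pQ)+t\|\Delta\|_F^2\big).$$

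*Proof.* Assume $\Delta\ne0$. Suppose the columns are drawn independently from any law with a positive density. By the chain rule, the transcript density is the product, over columns, of the marginal density of the entries read in that column. The ratio of any such transcript density to that of $\mathbb P_\Sigma$ has mean one. By Markov's inequality, it exceeds $e^t$ with probability at most $e^{-t}$. We use this twice.

Below, sums run over the at most $Q$ columns touched. In each term, $A$ is the set of entries read and $x_A$ contains their values.

*Step 1: reduction to a quadratic term.* For one column, put $B=\Sigma_{AA}^{-1/2}\Delta_{AA}\Sigma_{AA}^{-1/2}$ and $y=\Sigma_{AA}^{-1/2}x_A$. For $|u|\le\alpha$, its contribution to $f(u)=\log(d\mathbb P_{\Sigma+u\Delta}/d\mathbb P_\Sigma)$ is
$$-\tfrac12\log\det(I+uB)+\tfrac12y^T\big(I-(I+uB)^{-1}\big)y.$$
Since $\|uB\|\le1/2$, this is within $u^2(\|B\|_F^2+\|By\|^2)$ of $\frac u2(y^TBy-\operatorname{tr}B)$. Using $\Sigma\succeq I$, we obtain $|f(u)-uf'(0)|\le u^2V$, where
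$$V=\sum\big(\|\Delta_{AA}\|_F^2+\|\Delta_{AA}\Sigma_{AA}^{-1}x_A\|^2\big).$$
Except with probability $e^{-t}$, we have $f(-\alpha)\le t$. In that case $-f'(0)\le t/\alpha+\alpha V$, and so
$$-f(1)\le t/\alpha+2\alpha V.\tag{2}$$

*Step 2: bounding $V$.* Put $\tau=\|\Delta\|_F^2/p$, so that $\tau\le\eta$, and put $\beta=1/(2Q)$. Let $\Delta_i$ be column $i$ of $\Delta$. Consider the column law
$$(1-\beta)\,\mathcal N(0,\Sigma)+\frac\beta p\sum_{i=1}^p\mathcal N\big(0,\Sigma+\Delta_i\Delta_i^T/\tau\big).$$
Write $Y_i=\Delta_{iA}\Sigma_{AA}^{-1}x_A$ and $w_i=\Delta_{iA}\Sigma_{AA}^{-1}\Delta_{Ai}$. By the Sherman–Morrison formula, the likelihood ratio of one column is
$$1-\beta+\frac\beta p\sum_{i=1}^p(1+w_i/\tau)^{-1/2}\exp\Big(\frac{Y_i^2}{2(w_i+\tau)}\Big).$$

Let $\zeta=\max_iY_i^2/(w_i+\tau)$ and $\chi=\log(2Qp^2)$. We have $w_i\le\|\Delta_{iA}\|^2\le p\tau$, so the logarithm of this ratio is at least $(\zeta/2-\chi)_+-1/Q$. Hence, except with probability $e^{-t}$,
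$$\sum(\zeta/2-\chi)_+\le t+1.$$

For each column let $b=\|\Delta_{AA}\|_F^2+\tau|A|$. Then $b\le2\eta|A|$ and $b\le2\|\Delta\|_F^2$. Moreover,
$$\|\Delta_{AA}\Sigma_{AA}^{-1}x_A\|^2=\sum_{i\in A}Y_i^2\le\zeta b.$$
It follows that
$$V\le\sum(1+\zeta)b\le2(1+2\chi)\eta Q+4(t+1)\|\Delta\|_F^2.$$
Substituting this in (2) proves the lemma. ∎

### 5.2 A direct product theorem and the proof of Theorem 3

**Lemma 7.** *Let a family be $(k,\eta)$-diffuse on $\mathcal Z$, and suppose $\eta Q\log^2(pQ)\le c_0k$. Draw $z\sim\mathcal N(0,I_K)$. After $Q$ reads, let a reader name a set $J$ of $k$ indices and an estimate $\hat z_J$. Then*
$$\Pr\big[z\in\mathcal Z\ \text{ and }\ \|\hat z_J-z_J\|^2\le k/1000\big]\le6e^{-0.3k}.$$

*Proof.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^K$. Write $\mathbb P_z$ for $\mathbb P_{\Sigma_z}$, taken to be the zero measure if $\Sigma_z$ is not positive definite. Let $\mathcal E_{J,z}$ be the set of transcripts that name $J$ and satisfy $\|\hat z_J-z_J\|^2\le k/1000$.

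Set $t=k\log(eK)\le3k\log p$ and $\alpha=60\log p$. Fix $J$ and $z\in\mathcal Z$. For any $v$ satisfying (1), the bound in Lemma 6 is at most $k/10$, provided $c_0$ is small. Thus
$$\mathbb P_z(\mathcal E_{J,z})\le2e^{-t}+e^{k/10}\,\mathbb P_{z+v}(\mathcal E_{J,z}).$$

At least a quarter of the vectors $v$ satisfy both (1) and $\langle z,v\rangle\le0$. For these, $\varphi(z)\le e^{k/32}\varphi(z+v)$. Therefore
$$\varphi(z)\mathbb P_z(\mathcal E_{J,z})\le2e^{-t}\varphi(z)+4e^{0.14k}\,\mathbb E_v\big[\varphi(z+v)\mathbb P_{z+v}(\mathcal E_{J,z})\big].$$

Integrate over $\mathcal Z$, enlarge the domain on the right to $\mathbb R^K$, and substitute $z'=z+v$. Now fix $z'$ and a transcript that names $J$. It belongs to $\mathcal E_{J,z'-v}$ only if
$$\|v_J-(z'_J-\hat z_J)\|^2\le k/1000.$$
Each sign disagreement between $v_J$ and the fixed vector $z'_J-\hat z_J$ contributes at least $1/16$. So there are at most $0.016k$ disagreements. By Hoeffding's inequality, this has probability at most $e^{-0.46k}$ over $v$. We conclude that
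$$\int_{\mathcal Z}\varphi(z)\mathbb P_z(\mathcal E_{J,z})\,dz\le2e^{-t}+4e^{-0.32k}\int\varphi(z')\,\mathbb P_{z'}(J\text{ is named})\,dz'.$$
There are at most $K^k$ sets $J$, and the last integrals sum to at most one. The total is at most $2e^{-k}+4e^{-0.32k}$. ∎

**Proof of Theorem 3.** Consider a run with $\|\hat z-z\|^2\le10^{-4}K$. List the entries of $\hat z$ in the order written. Cut the list into $m=\lfloor K/k\rfloor\ge K/(2k)$ groups of size $k$, discarding any remainder.

At most $m/5$ groups have squared error above $k/1000$. Fewer than $m/2$ groups have their first and last entries written more than $2T/m$ steps apart. So some group has squared error at most $k/1000$ and is written within
$$Q=\lfloor4Tk/K\rfloor+1$$
consecutive steps.

Describe this group by three items: its first step, the state before that step, and the number of entries written in that step before the group begins. There are at most $TK2^M$ descriptions. Each defines a reader, which starts the learner in the given state, runs it for $Q$ steps, and reports the specified $k$ entries if they exist. Dummy reads make the number of distinct reads exactly $Q$.

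The hypotheses give $\log(pQ)=O(\ell)$, and hence $\eta Q\log^2(pQ)\le c_0k$ for suitable $c$ and $C$. By Lemma 7 and a union bound, the probability in question is at most $6TK2^Me^{-0.3k}\le e^{-k/4}$. ∎

### 5.3 Proof of Theorem 2

Fix a small absolute constant $\nu$, and assume $\varepsilon\le\nu^2$. Put
$$q=\lfloor p/2\rfloor,\qquad K=qr,\qquad\delta=\frac{\varepsilon}{\nu\sqrt K}\le\frac{\nu}{\sqrt K}.$$

*Step 1: the hard family.* By (F2) and a union bound over row sets, there is a matrix $W\in\{\pm\sqrt{\lambda/q}\}^{q\times r}$ such that
$$\|W^TW/\lambda-I\|\le\nu,\qquad\|W_A\|^2\le\frac{C\lambda}p\,(r+|A|\log p)\quad\text{for all }A.\tag{3}$$
For $Z\in\mathbb R^{q\times r}$, define
$$U=\begin{pmatrix}W\\ \delta Z\end{pmatrix},\qquad\Sigma_Z=I+UU^T,$$
appending a zero row to $U$ if $p$ is odd.

Let $\mathcal Z$ consist of the $Z$ with $\|Z\|_F^2\le2K$ and all squared row norms at most $10r\log p$. This set is invariant under right multiplication by orthogonal matrices, and its standard Gaussian measure is at least $0.9$. On $\mathcal Z$ we have $\|U^TU/\lambda-I\|\le2\nu$ and $\Sigma_Z\in\mathcal L(r,\lambda)$.

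*Step 2: the form of a correct output.* We claim that, for $Z\in\mathcal Z$, total variation error at most $\varepsilon$ implies
$$\sqrt{1+\lambda}\,\widehat V=UG+E,\qquad\|E\|_F=O(\varepsilon),\tag{4}$$
where $G$ is within $O(\nu)$ of an orthogonal matrix in spectral norm. The implied constants do not depend on $\nu$.

Write $U=PH$, where $H=(U^TU)^{1/2}$ and $P^TP=I$. Put $B=H^2(I+H^2)^{-1}$. Then $\Sigma_Z^{-1}=I-PBP^T$, and
$$D:=\widehat\Theta-\Sigma_Z^{-1}=PBP^T-\widehat V\widehat V^T.$$
By (F1), $\|\Sigma_Z^{1/2}D\Sigma_Z^{1/2}\|_F\le100\varepsilon$. Since $\Sigma_Z\succeq I$ and $\Sigma_Z^{-1/2}P=P(I+H^2)^{-1/2}$, this gives $\|DP\|_F=O(\varepsilon/\sqrt\lambda)$.

Let $F=\widehat V^TP$. Then
$$F^TF=B-P^TDP=\tfrac{\lambda}{1+\lambda}\big(I+O(\nu)\big),$$
so $F$ has a bounded inverse. From $\widehat VF=PB-DP$ we get
$$\widehat V=UH^{-1}BF^{-1}-DPF^{-1}.$$
The matrix $G=\sqrt{1+\lambda}\,H^{-1}BF^{-1}$ has all singular values $1+O(\nu)$. This proves (4).

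Let $\widetilde V_1$ and $\widetilde V_2$ denote the blocks of $\sqrt{1+\lambda}\,\widehat V$ that correspond to $W$ and $\delta Z$.

*Step 3: a bound for unlimited memory.* Draw $Z$ uniformly from $\{\pm1\}^{q\times r}\subset\mathcal Z$. On success, (4) shows that $\widehat G=(W^TW)^{-1}W^T\widetilde V_1$ is within $O(\varepsilon)$ of $G$. Hence
$$\|\delta^{-1}\widetilde V_2\widehat G^{-1}-Z\|_F=O(\nu\sqrt K).$$
For small $\nu$ this recovers $99\%$ of the signs. The expected fraction of correct signs is therefore at least $0.66$.

Number the samples in the order first visited, so that only the first $T$ are used. Write sample $s$ as $Uh_s+g_s$, with $h_s$ and $g_s$ independent standard Gaussians, and add $h_1,\dots,h_T$ to the transcript. By the chain rule, flipping $Z_{ij}$ produces Kullback–Leibler divergence $2\delta^2\,\mathbb E\sum_s h_{sj}^2$. The sum runs over the samples in which row $q+i$ is read.

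The average divergence over all $K$ flips is thus at most
$$\kappa=\frac{2\delta^2T}{K}\,\mathbb E\max_{s\le T}\|h_s\|^2\le\frac{C\delta^2T\log(2T)}q.$$
By Assouad's argument and Pinsker's inequality, the expected fraction of correct signs is at most $\frac12+\sqrt{\kappa/8}$. So $\kappa\ge0.2$, which gives
$$T\ge\frac{c\,p^2r}{\varepsilon^2\ell}.\tag{5}$$

*Step 4: diffuseness.* Set $k=\lceil C_1(M+r^2)\rceil$, with $C_1$ large in terms of $\nu$. If $\lambda k\ell^2>K$, then $pr/(\lambda(M+r^2))=O(\ell^2)$, and (5) proves the theorem. We may therefore assume $\lambda k\ell^2\le K$.

Fix an orthogonal $r\times r$ matrix $O$. Parametrize the same family by $z=ZO$, with loading matrix $\bar U=\binom{WO}{\delta z}$. The parameter $z$ is standard Gaussian when $Z$ is.

A shift $v$ as in Definition 3 changes the loading matrix by $\Xi=\binom{0}{\delta v}$. It changes the covariance by
$$\Delta=\Xi\bar U^T+(\bar U+\Xi)\Xi^T.$$
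We have $\|\Xi_A\|_F^2\le\delta^2\min(k,r|A|)$. By (3) and the row bounds defining $\mathcal Z$, both $\|\bar U_A\|^2$ and $\|(\bar U+\Xi)_A\|^2$ are at most $C\lambda(r+|A|\log p)/p$. Since $k\ge r^2$,
$$\|\Delta_{AA}\|_F^2\le\frac{C\lambda\delta^2}p\,(r^2+k\log p)\,|A|\le\eta|A|,\qquad\eta:=\frac{2C\lambda\delta^2k\log p}p.$$
Also $\|\Delta\|_F^2\le C\lambda k\delta^2\le C\nu^2/\ell^2$. For small $\nu$, the family is thus $(k,\eta)$-diffuse for every $O$, and $\eta$ lies in the range required by Theorem 3.

*Step 5: the tradeoff.* Take a $\nu$-net of the orthogonal group in spectral norm, of size at most $(3/\nu)^{r^2}$. Draw $Z$ with standard Gaussian entries, and put $\hat z=\widetilde V_2/\delta$.

With probability at least $0.6$, we have $Z\in\mathcal Z$ and the learner succeeds. By (4), some $O$ in the net then satisfies
$$\|\hat z-ZO\|_F^2\le C\nu^2K\le10^{-4}K.$$
If $T\le cK/(\eta\ell^2)$, Theorem 3 bounds the probability of this event by $(3/\nu)^{r^2}e^{-k/4}<0.6$. Hence
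$$T>\frac{cK}{\eta\ell^2}\ge\frac{c'\,p^3r^2}{\lambda\varepsilon^2(M+r^2)\ell^3}.$$
Together with (5), this proves the theorem. ∎

### 5.4 Proof of Theorem 1

*Accuracy.* Either $a=p$ or $a\ge Cr\log^2p$. By (F3) and the scalar Chernoff bound, with probability at least $0.99$,
$$|R|\le2a,\qquad\tfrac\gamma4I\preceq U_R^TU_R\preceq4\gamma I.$$

Write $N=U_RU_R^T+E_1$. By (F2), with probability at least $0.99$ we have $\|E_1\|\le C(1+\gamma)\sqrt{a/n}$. Since $(1+1/\gamma)a=a+p/\lambda\le2p$, the choice of $n$ gives
$$\|E_1\|\le c_1\gamma\varepsilon/\sqrt r.$$
Here $c_1$ can be made arbitrarily small by increasing the constant in $n$.

Thus $N$ has $r$ eigenvalues above $\gamma/5$, and the others have magnitude at most $\gamma/100$. With probability at least $0.99$, the largest angle between the starting subspace and the top eigenspace has tangent at most $p^C$. Each iteration divides this tangent by at least $20$. So at the end $P^TNP\succeq\frac\gamma8I$, and $\|F\|^2\le8/\gamma$.

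Put $G=U_R^TF$. Since $F^TNF=I$, we have
$$\|GG^T-I\|_F=\|G^TG-I\|_F=\|F^TE_1F\|_F\le8c_1\varepsilon.$$

Next, $\widehat U=UG+E_2$, where $E_2=(\widehat C'-\Sigma)_{[p],R}\,F$. The second batch is independent of $F$. Gaussian fourth moments give
$$\mathbb E\|\Sigma^{-1/2}E_2\|_F^2\le\frac{3p}n\operatorname{tr}(F^T\Sigma_{RR}F)\le\frac{24pr(1+4\gamma)}{\gamma n}.$$
Hence $\|\Sigma^{-1/2}E_2\|_F\le c_1\varepsilon$ with probability at least $0.99$. Using $\|\Sigma^{-1/2}U\|\le1$, we obtain
$$\|\Sigma^{-1/2}(\widehat U\widehat U^T-UU^T)\Sigma^{-1/2}\|_F\le8c_1\varepsilon+2\|G\|c_1\varepsilon+c_1^2\varepsilon^2\le\varepsilon/3.$$
Finally, $I-\widehat V\widehat V^T=(I+\widehat U\widehat U^T)^{-1}$. By (F1), the error is at most $\varepsilon/2$.

*Reads.* One multiplication by $N$ reads the anchors of $n$ samples. One batch of rows of $\widehat U$ reads at most $3a$ entries of each of $n$ samples. The total is $O(an\log p+pn)$. This is within the stated bound, because $1/\gamma\le1+Cpr\ell^2/(\lambda M)$.

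*Memory.* The algorithm stores $O(ar)$ numbers. With probability at least $0.99$, all entries read are at most $(p/\varepsilon)^{O(1)}$ in magnitude. On the events above, every matrix that is inverted or orthonormalized has least singular value at least $(p/\varepsilon)^{-O(1)}$.

Each of the $O(\log p)$ stages therefore amplifies rounding errors by at most $(p/\varepsilon)^{O(1)}$. Keeping $O(\ell^2)$ bits per number adds less than $\varepsilon/2$ to the error and fits in $M$ bits. ∎

### 5.5 Proof of Theorem 4

*Lower bounds.* Let $q$ be the largest power of two not exceeding $p/3$. Let $H$ be the symmetric orthogonal Hadamard matrix with entries $\pm q^{-1/2}$. Put $K=q^2$ and $\delta=\varepsilon/(\nu\sqrt K)$, with $\nu$ small and $\varepsilon\le\nu^2$ as before. Let $\mathcal Z=\{Z\in\mathbb R^{q\times q}:\|Z\|_F^2\le2K\}$, and define
$$\Sigma_Z=\begin{pmatrix}3I&H&\delta BZ\\H&3I&0\\ \delta Z^TB^T&0&3I\end{pmatrix}\oplus3I_{p-3q}.$$
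We take $B=I$ in part (a) and $B=H$ in part (b).

The spectrum of $\Sigma_0$ lies in $[2,4]$, so $I\preceq\Sigma_Z\preceq5I$ on $\mathcal Z$. Set $k=\lceil CM\rceil$, which is at most $K/\ell^2$. A shift gives $\|\Delta\|_F^2\le\delta^2k\le\nu^2/\ell^2$, as (1) requires.

(a) By (F1), a correct output has $\|\widehat\Sigma-\Sigma_Z\|_F\le500\varepsilon$. So $\hat z=\widehat\Sigma_{13}/\delta$ is within $500\nu\sqrt K$ of $Z$. For every shift,
$$\|\Delta_{AA}\|_F^2\le\delta^2\min(k,|A|^2)\le\delta^2\sqrt k\,|A|.$$
Theorem 3 with $\eta=\delta^2\sqrt k$ gives the lower bound.

(b) Put $D=\Sigma_Z-\Sigma_0$. On $\mathcal Z$,
$$\Sigma_Z^{-1}=\Sigma_0^{-1}-\Sigma_0^{-1}D\Sigma_0^{-1}+E,\qquad\|E\|_F\le\|D\|_F^2\le4\varepsilon.$$
The $(2,1)$, $(3,3)$ and $(2,3)$ blocks of $\Sigma_0^{-1}$ are $-H/8$, $I/3$ and $0$. Hence
$$(\Sigma_Z^{-1})_{23}=\delta Z/24+E_{23}.$$
By (F1), a correct output yields $\hat z=24\widehat\Theta_{23}/\delta$ within $O(\nu\sqrt K)$ of $Z$.

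Suppose the shift $v$ has $k_j$ nonzero entries in column $j$. By Hoeffding's inequality, with probability at least $3/4$, we have $(Hv)_{ij}^2\le Ck_j\log p/p$ for all $i,j$. Every row of $\Delta_{13}=\delta Hv$ then has squared norm at most $C\delta^2k\log p/p$. Since $\Delta$ consists of this block and its transpose, Theorem 3 applies with $\eta=2C\delta^2k\log p/p$ and gives the lower bound.

*Upper bounds.* With $n=Cp^2/\varepsilon^2$ samples, the sample covariance $\widehat C$ has error at most $\varepsilon/2$ with probability at least $0.9$, by (F1) and (F2). Keep $O(\ell)$ bits per number.

For (a), compute $\widehat C$ in square blocks of side $b\asymp\sqrt{M/\ell}$. This takes $O(np^2/b)$ reads.

For (b), compute $b\asymp M/(p\ell)$ columns of $\widehat C^{-1}$ at a time from the series
$$\widehat C^{-1}=\tfrac16\sum_{j\ge0}(I-\widehat C/6)^j.$$
The spectrum of $\widehat C$ lies in $[1/2,6]$, so $O(\ell)$ terms suffice. Each term takes one pass over the data. Write each entry on or below the diagonal together with its mirror image. The total is $O(\ell np^2/b)$ reads. ∎

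### 5.6 Proof of Theorem 5

*The gadget.* Put signs on the edges of a cycle of length $d$, and let $B$ be its signed adjacency matrix. The covariance $\Gamma=3I+B$ has spectrum in $[1,5]$.

Let $D_j$ be the determinant of a $j\times j$ symmetric tridiagonal matrix with diagonal entries $3$ and off-diagonal entries $\pm1$. Then $D_0=1$, $D_1=3$ and $D_j=3D_{j-1}-D_{j-2}$. This sequence is strictly increasing.

Suppose the two arcs joining $i\ne j$ have lengths $a$ and $d-a$, and sign products $s_1$ and $s_2$. Expanding the cofactor over these two paths gives
$$\det(\Gamma)\,(\Gamma^{-1})_{ij}=(-1)^a\big(s_1D_{d-a-1}+s_2D_{a-1}\big).$$
So an antipodal pair is an edge of the graphical model exactly when the cycle is *positive*, meaning that its signs multiply to $+1$. Every nonzero entry of $\Gamma^{-1}$ has magnitude at least $1/\det\Gamma\ge5^{-d}$.

*Lower bound.* Take $m=\lfloor p/d\rfloor$ independent gadgets with uniform signs, and give the leftover variables variance $3$. Assign the labels $1,\dots,p$ to these positions by a uniform permutation. The resulting covariance lies in $\mathcal S(d)$.

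We may assume $T\le p^2$. Set $k=2\lceil M+2\log_2p+3\rceil$, which is at most $m/3$ for small $c_d$.

With probability at least $0.6$, the learner succeeds and at least $m/3$ cycles are positive. For each positive cycle, mark the step at which one of its antipodal pairs is first written. Some interval of $Q=\lfloor6Tk/m\rfloor+1$ steps contains $k$ marks. As in Theorem 3, one of $T2^M$ fixed readers therefore writes only true edges, including antipodal pairs from $k$ different cycles.

Fix one reader, and suppose $Q\le\frac p2(k/p)^{1/d}$. Call a variable *touched* if any entry in its row is read, and call a cycle *complete* if all its variables are touched. The likelihood of a transcript depends only on the covariance among touched variables. This has two consequences.

First, given the past and the positions already touched, each newly touched variable occupies a uniformly random remaining position. The probability that at least $k/2$ cycles are complete is thus at most
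$$\binom m{k/2}\Big(\frac Qp\Big)^{dk/2}\le\Big(\frac{2em}{2^dp}\Big)^{k/2}\le2^{-k/2}.$$

Second, condition on the permutation and the transcript. Each incomplete cycle has a sign that does not enter the likelihood. These cycles are therefore positive independently, each with probability $1/2$. If the reader names antipodal pairs in at least $k/2$ of them, all are correct with probability at most $2^{-k/2}$.

A union bound now gives $0.6\le T2^M\cdot2^{1-k/2}\le1/4$, a contradiction. Hence $Q>\frac p2(k/p)^{1/d}$. Since $k\asymp M$, this is the stated bound.

*Upper bound.* Fix a small $\tau$ depending only on $d$. With $O_d(\log p)$ samples, entrywise concentration shows that, with probability at least $0.9$,
$$\|(\widehat C-\Sigma)_{AA}\|\le\tau\quad\text{whenever }|A|\le40/\tau^2+d+2.$$

For a vertex $i$, start with $J=\varnothing$. Let $w$ minimize $w^T\widehat Cw$ among vectors supported on $J\cup\{i\}$ with $w_i=1$. While some $j\ne i$ has $|(\widehat Cw)_j|>\tau$, add such a $j$ to $J$ and update $w$. The objective starts below $6$, and each round lowers it by at least $\tau^2/6$. So there are at most $36/\tau^2$ rounds, and $\|w\|=O(1)$ throughout.

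Let $w^*$ be column $i$ of $\Sigma^{-1}$, scaled so that $w_i^*=1$. Then $\|w^*\|\le5$ and $(w-w^*)^T\Sigma w^*=0$. At termination $\widehat Cw$ vanishes on $J$, so
$$\|w-w^*\|^2\le(w-w^*)^T\Sigma w\le\tau\|w^*\|_1+\tau\|w-w^*\|\,\|w\|=O(\tau\sqrt d).$$
The nonzero entries of $w^*$ have magnitude at least $5^{-d}$. For small $\tau$, thresholding $w$ at $5^{-d}/2$ returns exactly the neighbors of $i$.

Run this procedure on $b\asymp_d M/\log^2p$ vertices at once. Store their data rows, and those of their sets $J$, to $O_d(\log p)$ bits per entry. Each round takes one scan of the $O_d(p\log p)$ data entries. There are $\lceil p/b\rceil$ batches with $O_d(1)$ rounds each, for a total of $O_d(p^2\log^3p/M)$ reads. ∎
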